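# A SHORT CONVERGENCE PROOF FOR DAMPED ITERATIONS WITH AN APPROXIMATE WEIGHTED PSEUDOINVERSE

Claude

*Autonomous unpublished manuscript*

Let $F$ be a Fréchet differentiable operator from a Hilbert space $H_1$ to a Hilbert space $H_2$, and let $F'(x)$ have closed range. The stationary points of $\|F(x)\|^2$ are the solutions of

$$[F'(x)]^*F(x)=0. \tag{1}$$

We look for such a point by the iteration

$$x_{k+1}=x_k-\varepsilon_kA_kF(x_k),\qquad k=0,1,\ldots \tag{2}$$

Here $0<\varepsilon_k\le1$, the bounded linear operator $A_k$ approximates the weighted pseudoinverse $U^{-1}(F'(x_k)U^{-1})^+$, and $U$ is a bounded, boundedly invertible operator on $H_1$. The Gauss–Newton method and the damped Levenberg–Marquardt methods have this form.

The basic convergence result for (2) is Theorem 1 of Vaarmann [1], which continues the work of Vaarmann and Lomp [2]. It assumes a Lipschitz derivative on a ball, uniform bounds for $A_k$ and its error, a rule for the growth of $\varepsilon_k$, and two inequalities for the initial data. It gives linear convergence if the pseudoinverses are uniformly bounded. It gives superlinear convergence if the range of $F'(x)$ is fixed and the error of $A_k$ tends to zero.

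The proof in [1] rests on a lemma asserting that the projector onto the range of $F'(x)$ is Lipschitz continuous, for which the reader is referred to [2, 3]. It then introduces auxiliary functions of $\varepsilon$, runs a separate induction for each of the two cases, and sums the steps. Our aim is to prove the whole theorem, with the same constants, more simply. Three changes make this possible.

* The lemma on projectors is not needed. A single identity replaces it.
* If $\delta_k$ is the contraction factor at step $k$, then $1-\delta_k$ is a product of two positive numbers, neither of which falls below its initial value. This disposes of the auxiliary functions and treats both cases at once. It also allows $\varepsilon_k$ to grow by the factor $\delta_0^{-1}$ per step instead of $\delta_0^{-1/2}$.
* The iterates are the centres of nested balls. This one fact keeps them in the domain, produces the limit and gives the error bounds.

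The use of the projected residual and its Taylor expansion are taken from [1], and the other tools are also known. The identity in Lemma 1 is standard in the perturbation theory of pseudoinverses [4, 5]. An inequality of the kind it yields serves as a hypothesis in the analysis of the undamped Gauss–Newton method [6, 7]. The nested balls are the familiar device behind Caristi's theorem [8]. Our induction keeps the product of the damping parameter and the projected residual norm bounded. For surjective derivatives and exact Newton directions, Polyak and Tremba [9] choose their step so as to bound the same product. What is offered here is the way these tools are combined, and the proof below depends on none of the cited papers.

**1.** Let $S=\{x\in H_1:\|x-x_0\|\le\varrho\}$, and suppose throughout that

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in S. \tag{3}$$

Then $F$ and $F'$ are bounded on $S$. Let $P(x)$ be the orthogonal projector onto the range of $F'(x)$, and put $\Phi(x)=(F'(x)U^{-1})^+$. Fix constants $K$ and $W$ such that

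$$\|F'(x)\|\le K,\qquad \|(I-P(x))F(x)\|\le W,\qquad x\in S.$$

**Lemma 1.** *If $x,y\in S$ and $w=(I-P(x))F(x)$, then*

$$\|P(y)w\|\le \|U^{-1}\|\,\|\Phi(y)\|\,LW\,\|y-x\|.$$

*Proof.* The operators $F'(y)$ and $F'(y)U^{-1}$ have the same range, so $P(y)=F'(y)U^{-1}\Phi(y)$. Since $P(y)$ is self-adjoint and $[F'(x)]^*w=0$,

$$P(y)w=[U^{-1}\Phi(y)]^*\,[F'(y)-F'(x)]^*w .$$

Now take norms. ∎

**2.** Write $J_k=F'(x_k)$, $P_k=P(x_k)$ and $p_k=\|P_kF(x_k)\|$. Given a constant $N\ge0$, specified in the theorem, and the bounds $\lambda$, $\gamma_k$ of condition 2° below, put

$$\delta_k=1-\varepsilon_k\Big(1-N-\gamma_k-\tfrac12\lambda^2L\,\varepsilon_kp_k\Big),\qquad \delta=\delta_0. \tag{4}$$

These are the numbers $\delta_k$ of [1], with $\varepsilon_k$ taken out as a factor. They are nonnegative because $\varepsilon_k\le1$.

**Theorem 1.** *Suppose that*

1° *$F'$ has closed range at each point of $S$ and satisfies* (3);

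2° *whenever $x_k\in S$, one has $A_k=A_kP_k$, $\ \|A_k\|\le\lambda$ and $\|P_k-J_kA_k\|\le\gamma_k\le\gamma_0$;*

3° *$\delta<1$ and $r:=\lambda p_0/(1-\delta)\le\varrho$;*

4° *$0<\varepsilon_0\le\varepsilon_k\le1$ and $\delta\,\varepsilon_{k+1}\le\varepsilon_k$ for all $k$.*

*Suppose also that one of the following holds.*

A. *$\|\Phi(x)\|\le C$ on $S$, and $N=\lambda\|U^{-1}\|CLW$.*

B. *$P(x)$ does not depend on $x\in S$, $\ N=0$, $\ \gamma_k\to0$ and $\varepsilon_k\to1$.*

*Then the iterates* (2) *remain in $S$ and converge to a solution $x^*$ of* (1). *For all $k\ge0$ one has $\delta_k\le\delta$ and*

$$\|x_k-x^*\|\le r\prod_{i=0}^{k-1}\delta_i\le r\delta^k; \tag{5}$$

*in particular $\|x_0-x^*\|\le r$. In case* B, *moreover, $\delta_k\to0$ and the convergence is superlinear:*

$$\|x_{k+1}-x^*\|\le\frac{\lambda K}{1-\delta}\,\delta_k\,\|x_k-x^*\|. \tag{6}$$

*Proof.* Put $c=\lambda/(1-\delta)$, so that $c=\lambda+c\delta$. Let $B_k$ be the closed ball with centre $x_k$ and radius $cp_k$. We show by induction that

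$$B_k\subset S,\qquad \varepsilon_kp_k\le\varepsilon_0p_0. \tag{7}$$

For $k=0$ this holds by 3°. Assume it for some $k$. The bracket in (4) is then at least its value at $k=0$, which is positive because $\delta<1$. Since also $\varepsilon_k\ge\varepsilon_0$, we get $\delta_k\le\delta$.

Split $F(x_k)=u+w$, where $u=P_kF(x_k)$. The step $h=x_{k+1}-x_k=-\varepsilon_kA_ku$ satisfies $\|h\|\le\varepsilon_k\lambda p_k\le cp_k$, so $x_{k+1}\in B_k\subset S$. Taylor's formula and (3) give

$$F(x_{k+1})=w+(1-\varepsilon_k)u+\varepsilon_k(P_k-J_kA_k)u+R,\qquad \|R\|\le\tfrac12L\|h\|^2 .$$

Apply $P_{k+1}$. We have $\|P_{k+1}w\|\le\varepsilon_kNp_k$, by Lemma 1 in case A and because $P_{k+1}w=0$ in case B. Therefore

$$p_{k+1}\le\Big(\varepsilon_kN+1-\varepsilon_k+\varepsilon_k\gamma_k+\tfrac12\lambda^2L\varepsilon_k^2p_k\Big)p_k=\delta_kp_k. \tag{8}$$

Since $\delta_k\le\delta$, it follows that

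$$\|h\|+cp_{k+1}\le(\lambda+c\delta)p_k=cp_k,\qquad \varepsilon_{k+1}p_{k+1}\le\delta\varepsilon_{k+1}p_k\le\varepsilon_kp_k .$$

The first inequality gives $B_{k+1}\subset B_k$. With the second, this proves (7) for $k+1$.

The closed balls $B_k$ are thus nested, and by (8) their radii satisfy $cp_k\le r\prod_{i<k}\delta_i\le r\delta^k$. As $H_1$ is complete, they have a common point $x^*$. Then $\|x_k-x^*\|\le cp_k$, which gives (5). Further,

$$\|J_k^*F(x_k)\|=\|J_k^*P_kF(x_k)\|\le Kp_k\to0,$$

so $x^*$ solves (1) by the continuity of $F$ and $F'$.

In case B, (4) shows that $\delta_k\to0$. The constant projector $P$ satisfies $PF(x^*)=\lim PF(x_k)=0$, whence $p_k=\|P(F(x_k)-F(x^*))\|\le K\|x_k-x^*\|$. Substituting this in $\|x_{k+1}-x^*\|\le cp_{k+1}\le c\delta_kp_k$ gives (6). ∎

**Remark 1.** This theorem contains both parts of [1, Theorem 1].

In the notation of [1], $\Psi(x_k)\bar A_k=J_kA_k$, so 2° follows from conditions (5) and (11) there and the assumptions on $\bar\gamma_k$. Our $L,C,W,\gamma_k,r$ are its $L_1,\bar C,N'',\bar\gamma_k,r_1$, and in case A our $N$ is the constant of its Remark 1. The condition $r_1\le\varrho$ is printed there under A, but it is used in the proof of B as well, since nothing is assumed about $F$ outside $S$.

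The damping rule in [1] is $\varepsilon_{k+1}=\min\{1,\varepsilon_k\delta^{-1/2}\}$, read as $\varepsilon_{k+1}=1$ if $\delta=0$. It satisfies 4° and reaches the value 1 after finitely many steps. So does the faster rule $\varepsilon_{k+1}=\min\{1,\varepsilon_k\delta^{-1}\}$, which needs about half as many damped steps.

**Remark 2.** The same proof covers the variants mentioned in [1]. Any $N\ge0$ with $\|P_{k+1}(I-P_k)F(x_k)\|\le\varepsilon_kNp_k$ for $x_k,x_{k+1}\in S$ may be used in case A. The last inequality in 4° may be replaced by $\delta_k\varepsilon_{k+1}\le\varepsilon_k$, which includes the rule of [1, Remark 2]. If $\|A_k\|\le\lambda_k\le\lambda$, then (8), and hence (5), also hold with $\lambda_k$ in place of $\lambda$ in the factors $\delta_k$, while $\delta$ and $r$ stay unchanged.

**3.** For completeness we recall how Theorem 1 applies to Levenberg–Marquardt type methods. This section is not part of the proof above, and its estimates are those of [1, Section 4]. Let

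$$H=U^*U,\qquad M_k=J_k^*J_k+\alpha_kH,\qquad A_k=D_kJ_k^*,$$

where $\alpha_k>0$ and $\|I-M_kD_k\|\le\alpha_k\omega_k$.

**Theorem 2.** *Let* 1° *hold, let $\|\Phi(x)\|\le C$ on $S$, and let the numbers $e_k$ satisfy*

$$\alpha_kC^3+\omega_kK\|U\|\,\|H^{-1}\|\le e_k\le e_0 .$$

*Then* 2° *holds with $\lambda=\|U^{-1}\|(C+e_0)$ and $\gamma_k=K\|U^{-1}\|e_k$. Hence, under* 3°, 4° *and either* A *or* B, *the corresponding conclusions of Theorem* 1 *hold for this method.*

*Proof.* Since $J_k^*=J_k^*P_k$, we have $A_k=A_kP_k$. Omit the index $k$ and put $\Phi=\Phi(x_k)$, $\Psi=JU^{-1}$ and $T=\Psi^*\Psi+\alpha I$, so that $M=U^*TU$. From $\Psi^*=\Psi^*\Psi\Phi$ we get $UM^{-1}J^*=T^{-1}\Psi^*=\Phi-\alpha T^{-1}\Phi$, and therefore

$$\Phi-UA=\alpha T^{-1}\Phi+UM^{-1}(I-MD)J^* .$$

Now $\Phi=\Psi^*\Phi^*\Phi=\Psi^*\Psi\,\Phi\Phi^*\Phi$ and $\|T^{-1}\Psi^*\Psi\|\le1$, so $\|T^{-1}\Phi\|\le C^3$. Also $\|M^{-1}\|\le\|U^{-1}\|^2/\alpha=\|H^{-1}\|/\alpha$. Thus $\|\Phi-UA\|\le e_k$. This gives the bound for $\|A\|$, and the bound for $P-JA=\Psi(\Phi-UA)$ follows as well. ∎

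**Remark 3.** The two parts of [1, Theorem 2] correspond to constant $e_k$ and to $e_k=mC^3\xi^k+sl^kK\|U\|\,\|H^{-1}\|$ with $0<\xi,l<1$. The factor $\|U\|$ is missing from the formula printed in its part A but is present in its proof. The further estimates for recursively generated $D_k$ in [1, Section 5] are not re-examined here.

## REFERENCES

1. *Vaarmann, O.* Solution of nonlinear least squares problems by Levenberg–Marquardt type methods // Proc. Acad. Sci. ESSR. Phys. Math., 1989, **38**, № 2, 146–153.
2. *Vaarmann, O., Lomp, M.* // Proc. Acad. Sci. ESSR. Phys. Math., 1982, **31**, № 4, 410–417 (in Russian).
3. *Krasnosel'skii, M. A., Vainikko, G. M., Zabreiko, P. P., Rutitskii, Ya. B., Stetsenko, V. Ya.* Approximate Solution of Operator Equations. Moscow, Nauka, 1969 (in Russian).
4. *Wedin, P.-Å.* Perturbation theory for pseudo-inverses // BIT, 1973, **13**, 217–232.
5. *Stewart, G. W.* On the perturbation of pseudo-inverses, projections and linear least squares problems // SIAM Rev., 1977, **19**, 634–662.
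6. *Deuflhard, P., Heindl, G.* Affine invariant convergence theorems for Newton's method and extensions to related methods // SIAM J. Numer. Anal., 1979, **16**, 1–10.
7. *Gonçalves, M. L. N., Oliveira, P. R.* Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. arXiv:1206.4103.
8. *Caristi, J.* Fixed point theorems for mappings satisfying inwardness conditions // Trans. Amer. Math. Soc., 1976, **215**, 241–251.
9. *Polyak, B., Tremba, A.* Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

**Summary.** Vaarmann's semilocal convergence theorem for damped iterations with an approximate weighted pseudoinverse is proved by one projector identity and one induction on nested balls. The setting is a Hilbert space problem whose derivative is Lipschitz and has closed range. The hypotheses on the approximations and on the initial data, and all constants, are those of the original theorem, while its damping rule is relaxed.
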